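\documentclass[12pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\begin{document}
\title{A Short Regret Analysis for Pricing in Competitive Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Competing sellers who do not know their demand curves can set prices by online learning. For iso-elastic markets, Nakhe~\cite{Nakhe} states an $O(T^{1/4})$ bound on the approximate revenue regret of sellers who use Optimistic Follow-the-Regularized-Leader. We give a short, self-contained proof of the underlying log-revenue bound, for the same algorithm and with the same dependence on every parameter. It consists of two elementary lemmas and the AM--GM inequality, and it uses neither optimism, nor smoothness, nor any assumption on how the competitors behave. The revenue bound follows under two conditions that the original proof uses without stating them. We show that it is false if either condition is dropped. As a complement, we prove the revenue bound for Euclidean Optimistic Mirror Descent under a normalization of revenue alone, even against the best price of each round.
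\end{abstract}

\section{Introduction}

An online seller can revise her price every day, but what she sells also depends on the prices of her competitors, who are revising theirs. A natural way to judge her pricing rule is by its \textit{regret}, the amount she loses relative to a fixed price chosen in hindsight. Standard learning algorithms guarantee regret $O(\sqrt T)$ over $T$ rounds.

The main theorem of Nakhe~\cite[Section 4.3]{Nakhe} offers a faster rate to sellers who accept a slightly discounted benchmark. Consider an iso-elastic market with elasticity $E$ and optimal revenues in $[r,R]$. Let every seller run Optimistic Follow-the-Regularized-Leader (OFTRL) on her log-revenue, with gradients smoothed according to a parameter $\epsilon$. Write $r_i^t(\cdot)$ for the revenue function of seller $i$ in round $t$, $p_i^t$ for her price, and $p_i^{**}$ for the fixed price maximizing her cumulative log-revenue. The theorem asserts that
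\begin{equation}\label{eq:target}
\sum_{t=1}^T\Big((1-\epsilon R)\,r_i^t(p_i^{**})-r_i^t(p_i^t)\Big)
~\le~ O\!\left(\Big(\frac{R^2E^2}{\epsilon r}\Big)^{1/2}T^{1/4}\right)-\epsilon RT .
\end{equation}
The hidden constant depends on the number of sellers and the size of the decision space.

The original proof constructs a smoothed revenue curve, compares it with the true curve in two lemmas, and shows that its gradient is Lipschitz in the prices of all sellers. It then imports from Syrgkanis et al.~\cite{Syrgkanis} the RVU inequality, which bounds regret by the variation of the gradients, and a stability lemma, which it applies to every competitor. Our proof needs none of these steps.

The statement does need a correction. In passing from log-revenue to revenue, the original proof uses
\begin{gather}
\sum_t \ln r_i^t(p_i^{**})~\ge~ rT, \tag{C1}\label{C1}\\
\sum_t\big(r_i^t(p_i^{**})-r_i^t(p_i^t)\big)~\le~
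R\sum_t\frac{r_i^t(p_i^{**})-r_i^t(p_i^t)}{r_i^t(p_i^{**})}. \tag{C2}\label{C2}
\end{gather}
The first is a normalization: it treats $r$ as a lower bound on \textit{log}-revenue. The second is valid if the seller never beats the benchmark, but can fail when the summands have both signs. Neither follows from the hypotheses of the theorem. We do not prove \eqref{eq:target} unconditionally for OFTRL, because in that form it is false.

\medskip\noindent
\textbf{Contribution:} We prove three results.
\begin{enumerate}[1)]
\item Theorem~\ref{thm:main} is the simplified analysis. It gives the log-revenue bound unconditionally and \eqref{eq:target} under \eqref{C1} and \eqref{C2}. It covers every regularizer, keeps the step size of~\cite{Nakhe}, and allows the competitors to price arbitrarily. The whole proof is in Section~\ref{sec:main}.
\item Proposition~\ref{prop:false} shows that neither condition can be dropped.
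\item Theorem~\ref{thm:omd} shows that \eqref{C2} is unnecessary if the sellers use Euclidean Optimistic Mirror Descent (OMD), the other algorithm proposed in~\cite{Nakhe}. This separate argument also covers changing supplies and benchmarks.
\end{enumerate}

The simplification comes from noticing that the discount in \eqref{eq:target} concedes a loss linear in $T$. The worst-case regret of OFTRL with step size $\eta$ has the form $1/\eta+\eta T$. The original proof works to reduce the second term, but that term can simply be charged to the discount.

\subsection*{Related Work}

OMD is due to Rakhlin and Sridharan~\cite{Rakhlin}. Syrgkanis et al.~\cite{Syrgkanis} obtained $O(T^{1/4})$ individual regret for optimistic algorithms in general games, and Nakhe~\cite{Nakhe} adapted their analysis to markets. Our model, the feedback, the step size and the final passage from log-revenue to revenue are taken from~\cite{Nakhe}. We know of no other proof or correction of that theorem.

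The closest idea to ours is the \textit{low approximate regret} of Foster et al.~\cite{Foster}. They fold part of a regret bound into the benchmark, and so obtain fast convergence to approximately optimal welfare without optimism. We apply this principle to an individual seller. Lemma~\ref{lem:leader} is the be-the-leader argument with a fictitious initial gain, as in Kalai and Vempala~\cite{KV}. We choose that gain so that the error is one-sided, which preserves the dependence on $E$ in \eqref{eq:target}.

The potential method of Section~\ref{sec:dynamic} has been used for price updates by Cheung, Cole and Devanur~\cite{CCD}, for markets with changing supplies by Cheung, Hoefer and Nakhe~\cite{CHN}, and for regret in potential games by Anagnostides et al.~\cite{APFS}. Our second counterexample uses the fact that accumulated gradients can hold a leader-following algorithm at the boundary long after the current gradient has changed sign. Anagnostides et al.~\cite{APPS} use the same mechanism to prove non-convergence in constrained optimization.

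\section{Static Market Model}

There are $n$ sellers. Seller $i$ has $w_i$ units of her good in each round, and chooses a price $p_i$ whose logarithm $q_i$ lies in a compact interval $I_i$. She observes her demand $x_i(\vec p)$ and earns $p_i\min\{x_i(\vec p),w_i\}$. Her optimal revenue against any allowed prices of the others lies in $[r,R]$, where $r>0$. As in the analysis of~\cite{Nakhe}, the consumers enter only through the following conditions on demand.

\begin{definition}[Iso-elastic gross substitutes demand]
There is a constant $E>1$ such that $\partial\ln x_i/\partial q_i=-E$ and $\partial\ln x_i/\partial q_j=E$ for all $i$ and all $j\ne i$.
\end{definition}

Equivalently, there are constants $a_i$ such that
\begin{equation}\label{eq:demand}
\ln\frac{x_i}{w_i}=-E\,(q_i-b_i),\qquad\text{where}\quad b_i=a_i+\sum_{j\ne i}q_j .
\end{equation}
Thus $b_i$ is the log-price at which the demand for good $i$ equals its supply.

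\medskip\noindent
\textbf{Log-Revenue Objective:} With the other prices fixed, the log-revenue of seller $i$ at log-price $u$ is
\begin{equation}\label{eq:tent}
f_i(u)=f_i(b_i)+\min\{u-b_i,\ (1-E)(u-b_i)\}.
\end{equation}
We use this formula for all real $u$, with $f_i(b_i)=b_i+\ln w_i$, so $b_i$ need not lie in $I_i$.

\medskip\noindent
\textbf{Notation:} A superscript $t$ refers to round $t$, so that $f_i^t(u)=\ln r_i^t(e^u)$. Indices are omitted when they are fixed. We take $0<\epsilon\le 1/R$, so that the factor $1-\epsilon R$ is nonnegative, and set
\[
h=\epsilon r\le 1,\qquad L=\frac{E^2}{h},\qquad \eta=(Ln)^{-1/2}\,T^{-1/4}.
\]
This is the step size of~\cite{Nakhe}. Note that $\eta E\le\sqrt h\,T^{-1/4}\le1$.

\section{Learning with a Fixed Benchmark}\label{sec:main}

\subsection{Preliminaries}

\begin{definition}[Smoothed gradient feedback~\cite{Nakhe}]
Let $\mathsf X=we^{-h}$ be the threshold demand. The feedback $\delta$ equals $1$ if $x\ge w$, equals $1-E$ if $x\le\mathsf X$, and is linear in $\ln x$ in between. By \eqref{eq:demand}, $\delta$ is $1-L(q-b)$ truncated to $[1-E,1]$.
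\end{definition}

Let $\mathcal R$ be a continuous, $1$-strongly convex regularizer on $I$, and let $D$ bound both the length of $I$ and $\max\mathcal R-\min\mathcal R$. With $S_t=\delta^1+\dots+\delta^t$, OFTRL chooses
\[
q^t=\psi\big(\eta(S_{t-1}+M^t)\big),\qquad\text{where}\quad
\psi(\theta)=\argmax_{u\in I}\,\{\theta u-\mathcal R(u)\}.
\]
The usual prediction is $M^t=\delta^{t-1}$, with $M^1=0$. Our upper bounds allow any $M^t\in[1-E,1]$.

Strong convexity gives $\theta\psi(\theta)-\mathcal R(\psi(\theta))\ge\theta\psi(\theta')-\mathcal R(\psi(\theta'))+\frac12(\psi(\theta)-\psi(\theta'))^2$. Adding the same inequality with $\theta$ and $\theta'$ exchanged shows that $\psi$ is nondecreasing and $1$-Lipschitz.

\subsection{Cost of the Feedback and of Learning}

The feedback is an approximate supergradient of the true objective, so no smoothed objective is needed.

\begin{lemma}\label{lem:feedback}
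If $\delta$ is the feedback at log-price $q$, then $f(u)-f(q)\le\delta\,(u-q)+h/4$ for every $u$.
\end{lemma}

\begin{proof}
Since $\delta$ lies between the two slopes in \eqref{eq:tent}, we have $f(u)\le f(b)+\delta(u-b)$. Hence, with $s=q-b$,
\[
f(u)-f(q)-\delta(u-q)~\le~\delta s-\min\{s,(1-E)s\}.
\]
The right-hand side is zero unless $0<s<E/L$, where it equals $s(E-Ls)\le E^2/(4L)=h/4$. \qed
\end{proof}

\begin{lemma}\label{lem:leader}
For any step size $\eta>0$, any feedback sequence in $[1-E,1]$ and any $u\in I$,
\[
\sum_t\delta^t(u-q^t)~\le~\frac D\eta+DE+2\eta ET .
\]
\end{lemma}

\begin{proof}
The point $z^t=\psi(\eta(E+S_t))$ maximizes $F_t(z)=(E+S_t)z-\mathcal R(z)/\eta$ over $I$. Therefore $F_t(z^t)=F_{t-1}(z^t)+\delta^tz^t\le F_{t-1}(z^{t-1})+\delta^tz^t$. Summing over $t$ and using $F_T(z^T)\ge F_T(u)=F_0(u)+S_Tu$ gives
\[
\sum_t\delta^t(u-z^t)~\le~F_0(z^0)-F_0(u)~\le~\frac D\eta+DE .
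\]
The arguments of $\psi$ defining $z^t$ and $q^t$ differ by $\eta(E+\delta^t-M^t)\in[0,2\eta E]$. So $0\le z^t-q^t\le2\eta E$. As $\delta^t\le1$, this gives $\delta^t(z^t-q^t)\le2\eta E$, which we add for each $t$. \qed
\end{proof}

\subsection{The Regret Bound}

\begin{theorem}\label{thm:main}
Let seller $i$ run OFTRL with the smoothed gradient feedback, and let the other sellers choose arbitrary allowed prices. Put
\[
B=\frac{2D+6}{\eta}=(2D+6)\Big(\frac{nE^2}{\epsilon r}\Big)^{1/2}T^{1/4}.
\]
\begin{enumerate}[(a)]
\item Without further conditions, $\sum_t\big(\ln r_i^t(p_i^{**})-\ln r_i^t(p_i^t)\big)\le B+\frac34\epsilon rT$.
\item If \eqref{C1} and \eqref{C2} hold, then so does \eqref{eq:target}, in the form
\[
\sum_t\Big((1-\epsilon R)\,r_i^t(p_i^{**})-r_i^t(p_i^t)\Big)~\le~RB-\epsilon RT .
\]
\item Under \eqref{C1} alone, the inequality in (b) holds with each $r_i^t(p_i^{**})$ replaced by the geometric mean of these $T$ numbers, which is the quantity that $p_i^{**}$ maximizes.
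\end{enumerate}
\end{theorem}

\begin{proof}
For $K>0$, apply the AM--GM inequality to $hT/8$, $hT/8$ and $(4K/3)^3\,T^{1/4}/\sqrt h$. Since $T^{1/4}/\sqrt h\le1/\eta$, we get
\begin{equation}\label{eq:amgm}
K\eta ET~\le~K\sqrt h\,T^{3/4}~\le~\frac{hT}4+\frac{3K^3}\eta .
\end{equation}
The two lemmas, the bound $E\le1/\eta$ and \eqref{eq:amgm} with $K=1$ give, for every $u\in I$,
\[
\sum_t\big(f^t(u)-f^t(q^t)\big)~\le~\frac{2D}\eta+2\eta ET+\frac{hT}4~\le~B+\frac34hT .
\]
This proves (a).

For (b), write $v_t=r_i^t(p_i^{**})$ and $\rho_t=r_i^t(p_i^t)$. By \eqref{C2}, the inequality $1-y\le-\ln y$, and (a),
\[
\sum_t(v_t-\rho_t)~\le~R\sum_t\ln\frac{v_t}{\rho_t}~\le~RB+\epsilon R\cdot rT .
\]
By \eqref{C1}, $rT\le\sum_t\ln v_t\le\sum_t(v_t-1)$, and (b) follows.

For (c), let $\bar v\le R$ be the geometric mean of the $v_t$. Then $\sum_t(\bar v-\rho_t)\le\bar v\sum_t\ln(\bar v/\rho_t)\le RB+\epsilon R\cdot rT$ by (a), and $r\le\ln\bar v\le\bar v-1$ by \eqref{C1}. \qed
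\end{proof}

\begin{remark}
The factor $(2D+6)\sqrt n$ has the same order as the factor $(D+4)\sqrt n$ in the original proof. The rate $T^{1/4}$ comes only from the prescribed step size. With step size $h/(4E)$, the two lemmas give the theorem with $B=5DE/h$, which does not grow with $T$. All of this remains true without optimism, that is, with $M^t=0$.
\end{remark}

\section{Necessity of the Two Conditions}

\begin{proposition}\label{prop:false}
Let all sellers run OFTRL with the usual prediction and $\mathcal R(u)=u^2/2$.
\begin{enumerate}[(a)]
\item There are a market and a value of $\epsilon$ for which \eqref{C2} holds and \eqref{eq:target} fails for all large $T$.
\item There are a fixed market with three sellers, horizons $T\to\infty$ and parameters $\epsilon_T\to\epsilon_0>0$ for which \eqref{C1} holds and the left-hand side of \eqref{eq:target} is $\Omega(T)$.
\end{enumerate}
\end{proposition}

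The proof is in the Appendix. The dependence on $\epsilon$ in \eqref{eq:target} is explicit, so (b) contradicts it even if the hidden constant may depend on the whole market.

\section{Learning with a Dynamic Benchmark}\label{sec:dynamic}

The sign problem behind \eqref{C2} disappears if we compete with the best price of each round. This is possible when every seller runs Euclidean OMD, that is,
\[
q_i^t=\Pi_i\big(y_i^{t-1}+\eta M_i^t\big),\qquad y_i^t=\Pi_i\big(y_i^{t-1}+\eta\delta_i^t\big),
\]
where $\Pi_i$ is the projection onto $I_i$ and $y_i^0\in I_i$. In this section $D$ bounds the lengths of all the intervals.

\medskip\noindent
\textbf{Dynamic Market Model:} The supplies $w_i^t$, and with them the thresholds, may now change from round to round. The demand functions stay fixed, so $a_i^t-a_i^{t-1}=-\ln(w_i^t/w_i^{t-1})/E$. Put $W_T=\sum_{t\ge2}\sum_i|\ln(w_i^t/w_i^{t-1})|$, and let $r_i^{*,t}\in[r,R]$ be the optimal revenue of seller $i$ in round $t$.

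\begin{theorem}\label{thm:omd}
Let every seller run Euclidean OMD with the smoothed gradient feedback, and put $B'=(4n^2D^2+2n^2D+375n^6+DW_T)/\eta$. For every seller $i$ and all allowed prices $\pi^1,\dots,\pi^T$,
\[
\sum_t\Big((1-\epsilon R)\,r_i^t(\pi^t)-r_i^t(p_i^t)\Big)
~\le~RB'-\epsilon R\sum_t\Big(r_i^{*,t}-\frac34r\Big)~\le~RB' .
\]
In particular, \eqref{eq:target} holds in a static market if $r\ge4$ or if \eqref{C1} holds.
\end{theorem}

\begin{proof}
Translate the log-prices so that each $I_i$ has left endpoint $0$. This only shifts each $a_i^t$ by an amount independent of $t$. Let $\hat a_i^t$ be $a_i^t+1/L$ truncated to $[-nD,D]$, and define
\[
\Phi^t(\vec q)=\sum_i\hat a_i^tq_i+\sum_{i<j}q_iq_j-\frac12\sum_iq_i^2 .
\]
On allowed log-prices, $|\Phi^t|\le2n^2D^2$ and $\sum_{t\ge2}\max|\Phi^t-\Phi^{t-1}|\le DW_T$.

Fix $i$ and $t$. The feedback vanishes at $c=b+1/L$. Put $u=\Pi(c)$, $g=\delta(u-q)$ and $\Delta=y^t-y^{t-1}$. The optimal log-price is $\Pi(b)$, and $0\le u-\Pi(b)\le1/L$. So $f(\Pi(b))-f(u)\le(E-1)/L\le h/4$, and Lemma~\ref{lem:feedback} gives
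\begin{equation}\label{eq:gap}
\ln r_i^{*,t}-\ln r_i^t(p_i^t)~\le~g+h/2 .
\end{equation}

We next compare $g$ with the change in potential. Let $\hat c=\hat a_i^t+\sum_{j\ne i}q_j^t$, so that $\hat c-q=\partial_i\Phi^t(\vec q^t)$. Either $\hat c=c$, or $c>\hat c\ge D$, or $c<\hat c\le0$. In each case the sequence $q,u,\hat c,c$ is monotone in the direction of $\delta$. Hence $g\ge0$ and $0\le\Delta(u-q)\le\Delta\,\partial_i\Phi^t(\vec q^t)$. Since $\Pi$ is $1$-Lipschitz, both $y^{t-1}$ and $y^t$ lie within $\eta E$ of $q$. We claim that
\[
g~\le~\frac{\Delta\,\partial_i\Phi^t(\vec q^t)}\eta+E(\eta+|\Delta|).
\]
This is immediate if $\Delta=\eta\delta$. Otherwise $y^t$ is the endpoint of $I$ in the direction of $\delta$, so $g\le\delta(y^t-q)$. For $\delta>0$ this is at most $\eta E$. For $\delta<0$ it is at most $E(\eta+|\Delta|)$, because $q\le y^{t-1}+\eta$. The claim follows.

Let $\vec m$ be the midpoint of $\vec y^{t-1}$ and $\vec y^t$. As $\Phi^t$ is quadratic, $\Phi^t(\vec y^t)-\Phi^t(\vec y^{t-1})=\sum_i\Delta_i^t\,\partial_i\Phi^t(\vec m)$. Its second derivatives are $\pm1$, so $|\partial_i\Phi^t(\vec m)-\partial_i\Phi^t(\vec q^t)|\le n\eta E$. Summing the claim over the sellers therefore gives
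\[
\sum_ig_i^t~\le~\frac{\Phi^t(\vec y^t)-\Phi^t(\vec y^{t-1})}\eta+n\eta E+(n+1)E\sum_i|\Delta_i^t| .
\]
Each $y_i$ stays in $I_i$ and rises by at most $\eta$ per round, so $\sum_t|\Delta_i^t|\le2\eta T+D$. Now sum over $t$, use $E\le1/\eta$, and apply \eqref{eq:amgm} with $K=5n^2$:
\[
\sum_t\sum_ig_i^t~\le~\frac{4n^2D^2+DW_T+2n^2D}\eta+5n^2\eta ET~\le~B'+\frac{hT}4 .
\]
All terms are nonnegative, so this bounds the sum of each single seller. Since $r_i^t(p_i^t)\le r_i^{*,t}\le R$, inequality \eqref{eq:gap} yields
\[
\sum_t\big(r_i^{*,t}-r_i^t(p_i^t)\big)~\le~R\sum_t\ln\frac{r_i^{*,t}}{r_i^t(p_i^t)}~\le~RB'+\frac34\epsilon RrT .
\]
Subtracting $\epsilon R\sum_tr_i^{*,t}$ and using $r_i^t(\pi^t)\le r_i^{*,t}$ gives the stated bound. Finally, $\sum_t(r_i^{*,t}-\frac34r)\ge T$ if $r\ge4$. The same holds under \eqref{C1}, because $r_i^{*,t}\ge1+\ln r_i^t(p_i^{**})$. \qed
\end{proof}

\begin{remark}
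The constant here grows faster with $n$ and $D$ than the one in Theorem~\ref{thm:main}. OFTRL with $\mathcal R_i(u)=\frac12(u-y_i^0)^2$ chooses the same prices as OMD as long as every seller's $y_i^0+\eta S_t$ stays in $I_i$. On such runs, Theorem~\ref{thm:omd} removes \eqref{C2} for OFTRL as well.
\end{remark}

\section{Conclusion}

The $O(T^{1/4})$ bound on approximate log-revenue regret is a worst-case statement about one seller, and it follows from be-the-leader and AM--GM. The interaction between sellers matters only in the passage to revenue. That passage can fail for OFTRL, and for Euclidean OMD a potential function justifies it.

The potential relies on the symmetry of the cross-price elasticities. We leave open whether a comparable revenue guarantee holds for general CES demand.

\newpage
\appendix
\begin{center}
{\bf\Large APPENDIX}
\end{center}

\section{Necessity of the Two Conditions}

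We prove Proposition~\ref{prop:false}. Both markets are specified through \eqref{eq:demand}. With $\mathcal R(u)=u^2/2$, the log-price $q^t$ is the projection of $\eta(S_{t-1}+M^t)$ onto $I$.

\begin{proof}[of part (a)]
Take any $n$ and $E$, and for all $j$ let $I_j=[0,1]$, $a_j=-1$ and $w_j=1/(2e)$. We may take $R=1/2$. Fix any admissible $r$ and $\epsilon$.

At $\vec q=\vec 0$ every feedback is negative, since $L>1$. So all log-prices stay at $0$, which is also each seller's best response. Hence $p_i^t=p_i^{**}$ for all $t$, and \eqref{C2} holds. The left-hand side of \eqref{eq:target} is at least $-\epsilon RT/2$, while the right-hand side is $O(T^{1/4})-\epsilon RT$. \qed
\end{proof}

\begin{proof}[of part (b)]
Sellers $2$ and $3$ will raise their prices slowly while seller $1$ is held at her lowest price. Take $n=3$, $E=2$, $I_j=[0,5]$, $w_j=e^{20}$, and
\[
\epsilon_0=e^{-30}/6,\qquad a_1=-6,\qquad a_2=a_3=-\epsilon_0/2 .
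\]
Then $f_j(u)=20+\min\{u,2b_j-u\}=20+b_j-|u-b_j|$, which lies in $[3,25]$ at all allowed prices. So we may take $r=2$ and $R=e^{25}$, and \eqref{C1} holds. Also $L=2/\epsilon$.

Let $T=3\tau$, where $\tau$ is a large multiple of $20$. Put $\epsilon=\epsilon_0/(1-\mu)$, and choose $\mu\in(0,1/2)$ such that
\[
\eta\mu\tau=(\epsilon/6)^{1/2}(3\tau)^{-1/4}\mu\tau=5 .
\]
Such a $\mu$ exists for large $\tau$ by the intermediate value theorem. As $\tau\to\infty$ we have $\mu\to0$, and so $\epsilon\to\epsilon_0$.

By symmetry $q_2^t=q_3^t$, and both of these sellers receive the feedback $\min\{1,\mu+Lq_1^t\}\ge\mu$. They start at $0$. For $t\ge2$ we have $q_2^t\ge\min\{5,5t/\tau\}$, with equality if $q_1^s=0$ for all $s<t$.

We show by induction that $q_1^t=0$ for $t\le\tau$. This is clear for $t=1$. If it holds before round $t$, then $b_1^s\le-6+10s/\tau$ for all $s<t$. If in addition $s\le0.55\tau$, then $b_1^s\le-1/2$, and so $\delta_1^s=-1$ because $L\ge4$. Now $S_{t-1}+\delta_1^{t-1}$ is a sum of $t\le\tau$ terms, each at most $1$. Either all of them, or at least $0.55\tau$ of them, equal $-1$. The sum is therefore negative, and $q_1^t=0$.

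It follows that $b_1^t=-6+10t/\tau$ for $2\le t\le\tau$, and $b_1^t=4$ for $t\ge\tau$. The point $\ln p_1^{**}$ minimizes $\sum_t|u-b_1^t|$. More than half of the $b_1^t$ equal $4$, so $\ln p_1^{**}=4$.

After round $\tau$ the benchmark is a best response, so it earns at least as much as seller $1$. In the first $\tau$ rounds seller $1$ earns at most $e^{20}\tau$, whereas the benchmark earns
\[
\sum_{t\le\tau}e^{20+2b_1^t-4}=e^{20}\tau\left(\int_0^1e^{20y-16}\,dy+o(1)\right)\ge2.7\,e^{20}\tau
\]
for large $\tau$. Finally, the discount is $\epsilon R\sum_tr_1^t(p_1^{**})\le2\epsilon_0R^2T=e^{20}\tau$. The left-hand side of \eqref{eq:target} for seller $1$ is thus at least $0.7\,e^{20}\tau=\Omega(T)$. \qed
\end{proof}

\end{document}
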